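\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}

\title{\bf Measuring Quantile Granger Causality Networks from Short Windows:\\ Only the Bivariate Average Degree Can Be Estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systemic risk is often monitored by estimating a network of firms on a short rolling window of stock returns and plotting a summary of it. Quantile Granger causality (QGC) provides such networks for the tails of the return distribution, in a bivariate and a multivariate version. We determine which summaries can be estimated from a short window, by any method. Consider bounded-degree networks of $p$ firms, a window of length $n$, a quantile level $\tau$, and links of strength at least $\delta$. Both networks can be recovered exactly once $n\tau\delta^2\ge C\log p$. When $n\tau\delta^2\le c\log p$, one feature remains accessible: the average degree of the bivariate network. Its minimax error is $\exp(-\Theta(n\tau\delta^2))$ regardless of $p$, and it is attained by a contrast of four edge counts. On the other hand, \emph{any} two bounded-degree networks with equally many edges arise from markets that are indistinguishable after random relabelling of the firms. For every summary that changes by $O(1/p)$ per edge, this identifies the limiting minimax risk exactly, as the distance from the summary to the functions of average degree. For the multivariate network, no such summary with nonvanishing range can be estimated, not even the average degree.
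\end{abstract}

\section{Introduction}

Granger causality networks of financial firms are used mainly through their summaries. Following Billio et al.\ \cite{billio}, one estimates a network on each rolling window, tracks its average degree as a measure of systemic risk, and examines its hubs and centrality scores. Bivariate regressions also pick up indirect links, so later work recommends penalized multivariate regressions \cite{basu}. Karpman, Lahiry, Mukherjee and Basu \cite{karpman} carried both approaches to the tails of the return distribution under the name quantile Granger causality (QGC).

Their theory keeps the number of firms fixed and lets the window grow. Their application is in the opposite situation. It has $75$ firms, $36$ months and $\tau=0.05$, so each firm has about two tail observations per window. Windows are short because the network changes over time. One cannot expect to find individual edges in such data, and the practice rests on the hope that summaries are more reliable than the edges they are computed from. In this paper we determine when that hope is justified.

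Let $n$ be the window length and $\delta$ the smallest link strength, and put $N=n\tau\delta^2$. For networks of bounded degree on $p$ firms, the requirements turn out to be as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Target & Necessary and sufficient order of $N$\\
\hline
Average degree of the bivariate network, to fixed accuracy $\varepsilon$ & $\log(1/\varepsilon)$\\
Any bivariate summary that is not nearly a function of average degree & $\log p$\\
Any stable multivariate summary that is not nearly constant & $\log p$\\
Either network in full & $\log p$\\
\hline
\end{tabular}
\end{center}
Here a summary is stable if one edge changes it by $O(1/p)$. Thus bivariate edges can be counted in a window that does not grow with $p$. Measuring hubs, clustering or connectedness, or merely counting multivariate edges, takes as long as learning the whole network, up to a constant factor.

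Recent theory for quantile vector autoregressions concerns their coefficients and impulse responses \cite{ando,gao}. In graphical models, sample sizes of order $\log p$ are known to be necessary for recovering the graph \cite{santhanam} and for testing particular properties, such as connectivity and maximum degree \cite{neykov}. Some global questions are known to be easier than recovery. Examples are testing for large changes in a known forest \cite{gangrade}, detecting correlation between unaligned databases \cite{nazer}, and screening for partial correlations close to one \cite{hero}. Edge density has been estimated in Gaussian graphical models with $\log p=o(\sqrt n)$ \cite{das}, and in dense mean-field time series \cite{delattre,chevallier}. The rate in \cite{chevallier} requires $n\gg\sqrt p$, and the sparse version of that model is left open there. To our knowledge, no earlier result classifies the summaries of an unknown network that can be estimated below the recovery threshold.

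Our estimator adapts the shift correction used for neural spike trains \cite{perkel}. Our lower bounds combine Lindeberg's replacement method, Hoeffding's decomposition \cite{hoeffding} and a splitting device in the style of Nummelin \cite{nummelin}. They are related in spirit to moment matching for symmetric properties \cite{valiant} and to the study of permutation mixtures \cite{han}. The main new step realizes an arbitrary bounded-degree graph as a tail network in which \emph{moving} an edge changes the law of the relabelled data by $o(1/p)$. One can then move all the edges.

Section \ref{sec:methods} defines the networks and estimators. Section \ref{sec:theory} states and proves the main theorem. Section \ref{sec:implications} applies it to common summaries and extends the estimator to markets with common factors.

\section{Methods}\label{sec:methods}

\subsection{Background: Bivariate and Multivariate QGC Networks}

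We observe $\x_1,\dots,\x_{n+1}$ from a stationary series of returns on $p$ firms, with $n\ge3$ and $p\ge2$. We call the law of the series a \emph{market}, and write $X_i$ for the observed window of firm $i$. Let $0<\tau\le1/4$; upper tails are covered by changing signs. Put $\rho_\tau(u)=u(\tau-\one\{u\le0\})$. For a set $J$ of firms containing $i$, let $z_{J,t}=(1,\x_{J,t}')'$ and
\[
\theta_{i|J}\in\operatorname*{arg\,min}_\theta\ \E\,\rho_\tau(x_{i,t+1}-z_{J,t}'\theta).
\]
The \emph{bivariate network} $G^b$ joins $i$ and $j$ if firm $j$ has a nonzero coefficient in $\theta_{i|\{i,j\}}$ or firm $i$ has a nonzero coefficient in $\theta_{j|\{i,j\}}$. These regressions need not be correctly specified. The multivariate model is
\begin{equation}\label{eq:model}
Q_\tau(x_{i,t+1}\mid \x_t,\x_{t-1},\dots)=\alpha_i+\sum_{j=1}^p\beta_{ij}x_{j,t},
\end{equation}
and the \emph{multivariate network} $G^m$ joins $i\ne j$ if $\beta_{ij}\ne0$ or $\beta_{ji}\neq0$. These are the networks of \cite{karpman}, with an intercept included.

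\subsection{Method I: Counting Edges with Shifted Windows}

Given two return series $X,Y$ of equal length, fit the two bivariate quantile regressions. Set $\hat A(X,Y)=1$ if either has a minimizer whose cross coefficient exceeds $\delta/2$ in absolute value, and $\hat A(X,Y)=0$ otherwise. The raw count of these edges is unreliable, because false positives accumulate over order $p^2$ pairs while true edges number $O(p)$.

Let $m=\lfloor n/3\rfloor$, $X_i^1=(x_{i,1},\dots,x_{i,m+1})$ and $X_i^2=(x_{i,2m+1},\dots,x_{i,3m+1})$. Define
\begin{equation}\label{eq:D}
D_{ij}=\tfrac12\left[\hat A(X_i^1,X_j^1)+\hat A(X_i^2,X_j^2)-\hat A(X_i^1,X_j^2)-\hat A(X_i^2,X_j^1)\right],\qquad
\hat D=\frac1p\sum_{i\ne j}D_{ij}.
\end{equation}
If firms $i$ and $j$ are independent, $D_{ij}$ has mean zero conditionally on the returns of either one. This cancellation is exact in finite samples and requires no knowledge of the return distributions.

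\subsection{Method II: Recovering the Networks from Long Windows}

Estimate $G^b$ by joining the pairs with $\hat A(X_i,X_j)=1$. For $G^m$, fix a firm $i$. Let $\hat S(J)$ be the set of firms $j\ne i$ whose coefficient exceeds $\delta/2$ in absolute value in the fitted quantile regression of $i$ on $\{i\}\cup J$. Join $i$ to a set $J$ of at most $d$ firms such that $\hat S(J\cup J')=J$ for all $J'$ with $|J'|\le d$, if there is one. Here $d$ is a bound on the degree. We use this procedure to show that our lower bounds have the right order.

\section{Minimax Analysis}\label{sec:theory}

\textit{Notations}. Let $\GG$ be the set of graphs on $\{1,\dots,p\}$ with maximum degree at most $d$. We write $|G|$ for the number of edges and $\deg(G)=2|G|/p$ for the average degree. A \emph{summary} is any function $T:\GG\to\mathbb R$ that is invariant under relabelling the firms. It is \emph{stable} if adding or deleting an edge changes it by at most $2/p$. Put
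\[
\osc(T)=\max_{\GG}T-\min_{\GG}T,\qquad
\omega(T)=\tfrac12\max\{|T(G)-T(G')|:\ G,G'\in\GG,\ |G|=|G'|\}.
\]
Thus $\omega(T)$ is the uniform distance from $T$ to the functions of average degree.

Fix $d\ge3$, $\Delta\ge d$ and $K\ge24$. Let $\mathcal P$ be the class of markets satisfying the following assumptions.
\begin{enumerate}
\item[(A1)] The series is strictly stationary with values in $[-1,1]^p$. For $|J|\le 2d+1$, the series $\{\x_{J,t}\}$ is $\phi$-mixing with $\phi(h)\le Ke^{-h/K}$, and $\mathrm{Var}(\x_{J,t})\succeq I/K$.
\item[(A2)] Model \eqref{eq:model} holds at the level $\tau$.
\item[(A3)] The residuals of \eqref{eq:model}, of $\theta_{i|\{i\}}$ and of $\theta_{i|\{i,j\}}$ have conditional densities given their regressors, and these densities are at least $\tau/K$ on $[-1/K,1/K]$.
\item[(A4)] $G^b,G^m\in\GG$, and every nonzero cross coefficient defining them has absolute value at least $\delta$.
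\item[(A5)] There is an unknown graph of maximum degree at most $\Delta$ in which the series of each firm is independent of the joint series of its non-neighbors.
\end{enumerate}
Assumption (A3) lets the density decrease with $\tau$, as it does in a tail. Assumption (A4) is the usual sparsity and signal condition. Assumption (A5) limits cross-sectional dependence and allows connected networks. Section \ref{sec:implications} relaxes (A4) and (A5) for Method I.

Define the minimax risks, over all estimators,
\[
R_b(T)=\inf_{\hat T}\sup_{P\in\mathcal P}\E_P|\hat T-T(G^b)|,\qquad
R_m(T)=\inf_{\hat T}\sup_{P\in\mathcal P}\E_P|\hat T-T(G^m)|.
\]
Throughout, $0<\delta\le\delta_0$ for a small constant $\delta_0=\delta_0(d)$. Positive constants $c,C$ depend only on $d$ and $K$ unless stated otherwise, and may differ between occurrences. In particular, $\tau$ and $\delta$ may tend to zero at any rate.

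\begin{theorem}\label{thm:main}
Let $N=n\tau\delta^2$.
\begin{enumerate}
\item[(a)] For all $n,p$ and $P\in\mathcal P$, we have $\E|\hat D-\deg(G^b)|\le C\Delta e^{-cN}$. For every stable summary,
\[R_b(T)\le\omega(T)+C\Delta e^{-cN}.\]
\item[(b)] If $p\ge C$ and $N\le c\log p$, then $R_b(\deg)\ge ce^{-CN}$, and every summary satisfies
\[\min\{R_b(T),R_m(T)\}\ge(1-p^{-1/5})\,\omega(T).\]
\item[(c)] If $p\ge C$ and $N\le c\log p$, every stable summary with $\osc(T)\ge p^{-1/2}$ satisfies
\[R_m(T)\ge c\,\osc(T)^2 .\]
In particular $R_m(\deg)\ge c$.
\item[(d)] If $N\ge C\log p$, Method II recovers $G^b$ and $G^m$ with probability at least $1-1/p$.
\end{enumerate}
\end{theorem}

For fixed $\Delta$, parts (a) and (b) give
\[
R_b(T)=\omega(T)+o(1)\qquad\text{whenever } N\to\infty \text{ and } N\le c\log p,
\]
uniformly over stable summaries. Across this whole range, the single number $\hat D$ is asymptotically as useful as the entire data set for estimating any of them in the minimax sense.

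\subsection{Upper Bounds}

We use two published facts. First, the $\phi$-mixing coefficients of a pair of independent series are at most the sums of their coefficients \cite[Section 5]{bradley}. Second, Samson's inequalities \cite[Theorems 2 and 3]{samson} imply the following. If $\{Y_t\}$ is stationary with $\sum_h\sqrt{\phi(h)}\le L$ and $0\le g\le1$, then
\begin{equation}\label{eq:samson}
\PP\left(\Big|\frac1m\sum_{t=1}^m g(Y_t)-\E g\Big|\ge u\right)\le C_L\exp\left(-\frac{c_L\,mu^2}{\E g+u}\right),\qquad u>0 .
\end{equation}

\begin{lemma}\label{lem:qr}
Let $(y_t,z_t)$ be stationary with $\phi(h)\le Le^{-h/L}$, where $z_t\in[-1,1]^k$ has first coordinate $1$ and $\E z_tz_t'\succeq I/L$. Suppose that $\xi_t=y_t-z_t'\theta$ satisfies $\E[z_t(\tau-\one\{\xi_t\le0\})]=0$ and has conditional density given $z_t$ at least $\tau/L$ on $[-1/L,1/L]$. Then $\theta$ is the unique population minimizer. For $0<r\le1$, with probability at least $1-Ce^{-cm\tau r^2}$, every minimizer $\hat\theta$ based on $m$ observations satisfies $\|\hat\theta-\theta\|_2<r$. Here $c,C$ depend only on $k,L$.
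\end{lemma}

\begin{proof}
By Knight's identity \cite{koenker}, the average loss at $\theta+v$ minus that at $\theta$ equals $-v'S+V(v)$, where
\[
S=\frac1m\sum_t z_t(\tau-\one\{\xi_t\le0\}),\qquad
V(v)=\frac1m\sum_t\int_0^{z_t'v}(\one\{\xi_t\le s\}-\one\{\xi_t\le0\})\,ds .
\]
Each integral is nonnegative. For unit $u$ we have $\E(z_t'u)^2\ge1/L$ and $(z_t'u)^2\le k$. So there is $\gamma=\gamma(k,L)\in(0,1/L]$ with $\PP(|z_t'u|\ge3\gamma)\ge\gamma$. For $u$ in a finite $(\gamma/\sqrt k)$-net of the unit sphere, put
\[
g_{u,t}=\one\{z_t'u\ge3\gamma,\ 0<\xi_t\le\gamma r\}+\one\{z_t'u\le-3\gamma,\ -\gamma r<\xi_t\le0\}.
\]
Then $\E g_{u,t}\ge\gamma^2r\tau/L$. Let $\|v\|_2=r$ and let $u$ be the net point nearest to $v/r$. If $g_{u,t}=1$, then $z_t'v$ has the sign of $z_t'u$ and modulus at least $2\gamma r$, so the $t$-th integral is at least $\gamma r$. Taking expectations proves uniqueness. By \eqref{eq:samson}, outside an event of probability $Ce^{-cm\tau r}$, we have $V(v)\ge\gamma^3\tau r^2/(2L)$ on the whole sphere.

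Coordinate $l$ of $S$ is a linear combination of the centered averages of $\tau(1+z_{l,t})/2$, $\one\{\xi_t\le0\}(1+z_{l,t})/2$ and $\one\{\xi_t\le0\}$. These variables lie in $[0,1]$ and have means at most $\tau$. So \eqref{eq:samson} gives $\|S\|_2<\gamma^3\tau r/(2L)$ outside an event of probability $Ce^{-cm\tau r^2}$. The loss on the sphere then exceeds the loss at its center, and convexity finishes the proof.
\end{proof}

We will repeatedly add regressors that are independent of $(y_t,z_t)$. Because an intercept is present, the moment equation and the density condition continue to hold, with coefficient zero on the new regressors.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $A_{ij}$ be the adjacency matrix of $G^b$. By Lemma \ref{lem:qr} with $r=\delta/2$, the first two terms in \eqref{eq:D} equal $A_{ij}$ except with probability $Ce^{-cN}$. The law of $(X_i^1,X_j^2)$ is within total variation $Ke^{-m/K}$ of the product of its marginals. Under the product law both population cross coefficients vanish, and the lemma applies again. The same holds for $(X_i^2,X_j^1)$. Hence
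\[
\PP(D_{ij}\ne A_{ij})\le\epsilon:=Ce^{-cN}.
\]
The pairs that are adjacent in the graph of (A5) therefore contribute at most $2\Delta\epsilon$ to $\E|\hat D-\deg(G^b)|$.

All other pairs are independent and have $A_{ij}=0$. Let $Z$ be the sum of $D_{ij}$ over these ordered pairs, and consider a term $\E[D_{ij}D_{kl}]$ of $\E Z^2$. If $i$ is neither equal nor adjacent to $k$ or $l$, then $X_i$ is independent of $(X_j,X_k,X_l)$. Since $X_i^1$ and $X_i^2$ have the same law, integrating over $X_i$ makes the term vanish. The same applies to $j$. At most $4(\Delta+1)^2p^2$ terms remain, each at most $\epsilon$ in absolute value. So $\E|Z|/p\le2(\Delta+1)\sqrt\epsilon$, which proves the first claim.

For the second claim, let $e_*=\max_{\GG}|G|$. A graph with $e<e_*$ edges can be turned into one with $e+1$ edges by at most $C$ edge changes within $\GG$. Indeed, there are vertices $u,v$ that each have room for another edge, or a vertex $u=v$ with room for two. If some edge $\{x,y\}$ avoids their closed neighborhoods, replace it by $\{u,x\}$ and $\{v,y\}$. Otherwise the graph has at most $2d(d+1)$ edges, and we can replace all of them.

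Conversely, one deletion takes $e+1$ edges to $e$. Hence the maximum and minimum of a stable $T$ over graphs with $e$ edges are $(C/p)$-Lipschitz in $e$, and so is their midpoint $M(e)$. Let $\hat e\in\{0,\dots,e_*\}$ be nearest to $p\hat D/2$. Then $|M(\hat e)-T(G^b)|\le\omega(T)+C|\hat D-\deg(G^b)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Let $S_i=\{j\ne i:\beta_{ij}\ne0\}$. Lemma \ref{lem:qr} applies to all bivariate regressions. By (A2) and (A3) it also applies to the regression of $i$ on $\{i\}\cup S_i\cup J'$ for $|J'|\le d$, with the coefficients of \eqref{eq:model}. There are at most $Cp^{d+1}$ such regressions, so with probability at least $1-1/p$ all have error below $\delta/2$. On this event $G^b$ is recovered and $S_i$ satisfies the selection rule. Any $J$ that satisfies the rule has $J=\hat S(J\cup S_i)=S_i$.
\end{proof}

\subsection{Networks with Equally Many Edges}

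For a market $P$, let $\bar P$ be the law of the window after a uniformly random relabelling of the firms. Relabelling preserves $\mathcal P$ and every summary. So if $P,P'\in\mathcal P$ have bivariate networks $G,G'$, Le Cam's two-point argument gives
\begin{equation}\label{eq:lecam}
R_b(T)\ge\tfrac12|T(G)-T(G')|\,\big(1-\TV(\bar P,\bar P')\big).
\end{equation}
The same holds for $R_m$ with multivariate networks.

\medskip\noindent\textbf{A Market for Every Graph.}
Let $\nu$ have density $2\tau$ on $[-1,0)$ and $1-2\tau$ on $[0,1]$. Its $\tau$-quantile is $-1/2$, its mean $\bar x$ lies in $[0,1/2]$, and its variance is at least $1/24$. Put $\mu=\nu^{n+1}$. Fix a smooth function $W$ that is supported in $[-1,0]$, equals $1$ on $[-3/4,-1/4]$, and has $\int W=0$. Set
\[
a(x)=\frac{x-\bar x}{8d},\qquad b(x)=-8d\,\delta\,W'(x).
\]
Then $\int a\,d\nu=\int b\,d\nu=0$, and integration by parts gives $\int ab\,d\nu=2\tau\delta\int W=0$.

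Let $G$ have maximum degree at most $2d$, and orient each edge toward its larger label. Attach an independent uniform sign $\sigma_{e,t}$ to each edge $e$ and time $t\in\mathbb Z$. Let $S^+_{i,t}$ and $S^-_{i,t}$ be the sums of $\sigma_{e,t}$ over the edges leaving and entering $i$. Given the signs, draw all returns independently, giving $x_{i,t}$ the $\nu$-density
\begin{equation}\label{eq:signs}
\big(1+a(x)S^+_{i,t}\big)\big(1+b(x)S^-_{i,t-1}\big).
\end{equation}
For small $\delta_0$ both factors lie in $[1/2,3/2]$, and the product integrates to one. Call this market $P_G$.

The signs at times $0$ and $n+1$ each enter a single factor in the window, so they average out. Given the signs at times $1,\dots,n$, the window has density $\prod_{t=1}^n\Lambda_t$ with respect to $\mu^p$, where
\[
\Lambda_t=\prod_{i}\big(1+a(x_{i,t})S^+_{i,t}\big)\big(1+b(x_{i,t+1})S^-_{i,t}\big).
\]
The average of $\Lambda_t$ over the signs integrates to one in $\x_{t+1}$, since each sign occurs in exactly one $S^+_{i,t}$. Thus $P_G$ is a Markov chain with this transition density and stationary law $\nu^p$. Integrating out all coordinates of $\x_{t+1}$ but one shows that $x_{i,t+1}$ has conditional $\nu$-density $1+b(y)\sum_{j\to i}a(x_{j,t})$. Its conditional distribution function on $[-1,0]$ is therefore $2\tau[y+1-\delta W(y)\sum_{j\to i}(x_{j,t}-\bar x)]$, and
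\[
Q_\tau(x_{i,t+1}\mid\x_t,\x_{t-1},\dots)=-\tfrac12+\delta\sum_{j\to i}(x_{j,t}-\bar x).
\]
The density equals $2\tau$ within $1/8$ of this quantile. The coordinates of $\x_t$ are independent, so conditioning only on $\x_{J,t}$ restricts these sums to $j\in J$. Hence $G^b=G^m=G$. By \eqref{eq:signs} the series is $1$-dependent in time, and $G$ itself satisfies the independence condition in (A5). So $P_G\in\mathcal P$ for every $G\in\GG$. Its links act only on the lower tail: each firm has constant conditional mean and constant conditional quantiles above level $2\tau$.

\begin{theorem}\label{thm:tv}
If $G_0,G_1\in\GG$ have the same number of edges, then $\TV(\bar P_{G_0},\bar P_{G_1})\le Cp^{-1/4}e^{CN}$.
\end{theorem}

The proof uses two lemmas. The first says that random relabelling hides a perturbation whose low-order marginals vanish. We write $\Sym$ for the average over all permutations of the arguments of a function.

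\begin{lemma}\label{lem:smooth}
Let $\pi$ be a probability measure, $r\in\{2,3\}$ and $k\ge r$. Let $f\in L^2(\pi^k)$ have $\|f\|_1\le2$, and suppose the marginal of $\Sym f$ on $r-1$ coordinates vanishes. For probability densities $\ell_1,\dots,\ell_M$ with respect to $\pi$ and $0<\eta\le1$,
\[
\|\Sym(f\otimes\ell_1\otimes\dots\otimes\ell_M)\|_1\le C_k(\eta M)^{-r/2}\|f\|_2+4\sum_{v=1}^M\int(\eta-\ell_v)_+\,d\pi .
\]
\end{lemma}

\begin{proof}
Suppose first that every $\ell_v$ equals $1$. The Hoeffding decomposition of $\Sym f$ is $\sum_{j\ge r}\sum_{|J|=j}f_j(x_J)$, with orthogonal terms. Symmetrizing over $k+M$ arguments gives squared $L^2$ norm
\[
\sum_{j=r}^k\binom kj^2\binom{k+M}j^{-1}\|f_j\|_2^2\le\Big(\frac k{k+M}\Big)^r\|f\|_2^2 .
\]
In general, raise $\ell_v$ to $\eta$ where it is smaller, and remove the same mass from its excess over $\eta$. This gives a density $\ell_v'\ge\eta$ with $\|\ell_v-\ell_v'\|_1=2\int(\eta-\ell_v)_+d\pi$, and accounts for the last term in the lemma.

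Each $\ell'_v$ is a mixture that gives weight $\eta$ to the density $1$. So $\bigotimes_v\ell'_v$ is a mixture of products in which $Z\sim\mathrm{Bin}(M,\eta)$ designated factors equal $1$. In each product, symmetrize first over these $Z$ arguments and those of $f$. Further symmetrization contracts the $L^1$ norm, so the first case gives the bound $\E[(k/(k+Z))^{r/2}]\|f\|_2$. Conclude by Jensen's inequality and $\E(1+Z)^{-2}\le2(\eta M)^{-2}$.
\end{proof}

For a set $U$ of firms, let $\bar U$ be its closed neighborhood. Let $\mathcal G_U$ consist of the windows of the firms outside $U$ and the signs, at times $1,\dots,n$, of the edges that do not touch $U$. Let $\ell_U$ be the conditional density of $X_U$ given $\mathcal G_U$, with respect to $\mu^U$.

\begin{lemma}\label{lem:cond}
Consider $P_G$, where $G$ has maximum degree at most $2d$.
\begin{enumerate}
\item[(i)] If $U_1,\dots,U_k$ have disjoint closed neighborhoods, then $\ell_{U_1\cup\dots\cup U_k}=\prod_j\ell_{U_j}$. The factor $\ell_{U_j}$ involves only the firms in $\bar U_j$ and the edges at those firms.
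\item[(ii)] If $|U|\le8d+4$ and $|\lambda|\le17$, then $\E\int\ell_U^\lambda\,d\mu^U\le e^{CN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_t(J)$ be the part of $\Lambda_t$ contributed by firms in $J$, and let $\langle\cdot\rangle$ average over the signs of edges touching $U$. Given all signs, integrating out $X_U$ deletes the factors of $U$. The factors of firms outside $\bar U$ contain no averaged sign and cancel. Thus
\[
\ell_U=\prod_{t=1}^n\kappa_t,\qquad \kappa_t=\frac{\langle\Lambda_t(\bar U)\rangle}{\langle\Lambda_t(\bar U\setminus U)\rangle}.
\]
An edge touching $U_j$ has both endpoints in $\bar U_j$. For disjoint closed neighborhoods both averages therefore factorize, which proves (i).

If $b$ were replaced by zero, each sign would occur in only one factor and $\kappa_t$ would equal $1$. All factors are positive. Each factor containing $b$ is $1+O(\delta)$, and it equals $1$ unless the return in it is negative. Hence
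\[
|\kappa_t-1|\le C\delta\,\one\{x_{i,t+1}<0\text{ for some }i\in\bar U\}\le\tfrac12 .
\]
Let $\E^\circ$ denote expectation when $X_U$ is redrawn from $\mu^U$, independently of $\mathcal G_U$. Integrating over $\x_{U,t}$ and $\x_{U,t+1}$ gives $\E^\circ\kappa_t=1$. Each return has law $\nu$, so $\E^\circ(\kappa_t-1)^2\le C\tau\delta^2$. Taylor's formula gives $\E^\circ\kappa_t^{3\lambda}\le1+C\tau\delta^2$.

The variable $\kappa_t$ is determined by the signs at times $t-1,t,t+1$ and by independent randomness at times $t,t+1$. So the $\kappa_t$ in each residue class modulo $3$ are independent. H\"older's inequality over the three classes yields $\E^\circ\prod_t\kappa_t^\lambda\le e^{Cn\tau\delta^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
We may assume $p\ge C$. Pass from $G_0$ to $G_1$ in at most $dp/2$ moves, each replacing an edge of $G_0\setminus G_1$ by an edge of $G_1\setminus G_0$. All intermediate graphs lie in $G_0\cup G_1$, which has maximum degree at most $2d$. Neighborhoods below refer to this union.

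Consider one move, from $G=H+e$ to $G'=H+e'$. Let $U$ be the closed neighborhood of the endpoints of $e$ and $e'$, so $|U|\le8d+4$. Greedily choose a set $I$ of at least $cp$ firms whose closed neighborhoods are disjoint from each other and from $\bar U$. Put $\mathcal G=\mathcal G_{U\cup I}$, which has the same law under $P_G$, $P_{G'}$ and $P_H$. By Lemma \ref{lem:cond}(i), the conditional densities of $X_{U\cup I}$ under $P_G$ and $P_{G'}$ differ by
\[
f\otimes\bigotimes_{v\in I}\ell_{\{v\}},\qquad f=\ell_U^{G}-\ell_U^{G'} .
\]

We claim that the two-firm marginal of $\Sym f$ vanishes. Compare $P_G$ with $P_H$, and take a pair $J\subset U$. If $J\ne e$, some endpoint of $e$ is absent from $(X_J,\mathcal G)$. After it is integrated out, each $\sigma_{e,t}$ enters at most one factor, affinely, and averages to zero. So $(X_J,\mathcal G)$ has the same law in both markets.

If $J=e$, all edges at $J$ lie inside $U$, so $X_J$ is independent of $\mathcal G$. The signs on the other edges at $J$ average out as before. The density of $X_J$ is therefore $1$ under $P_H$ and $1+f_0$ under $P_G$, where $1+f_0$ is the density of the two-firm market with one edge. Thus the only nonzero pair marginal of $\ell^G_U-\ell^H_U$ is $f_0$, at $e$. Likewise the only nonzero pair marginal of $\ell^{G'}_U-\ell^H_U$ is $f_0$, at $e'$. These agree after symmetrization, which proves the claim.

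Revealing $\mathcal G$ and relabelling only the firms in $U\cup I$ can only increase total variation. Apply Lemma \ref{lem:smooth} conditionally on $\mathcal G$, with $r=3$ and $\eta=p^{-1/6}$. Since $(\eta-\ell)_+\le\eta^{18}\ell^{-17}$, Lemma \ref{lem:cond}(ii) with $\lambda=2$ and $\lambda=-17$ gives
\[
\TV(\bar P_G,\bar P_{G'})\le Ce^{CN}\big(p^{-5/4}+p\cdot p^{-3}\big).
\]
Summing over the moves proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $p\ge C$ and $N\le c\log p$, the bound in Theorem \ref{thm:tv} is at most $p^{-1/5}$. The inequality for $\omega(T)$ follows from \eqref{eq:lecam}.

For the average degree, start from the empty graph and add $k\le p/4$ disjoint edges one at a time. At each step the density changes by $f_0$ on one pair, and at least $p/2$ other firms are isolated. The one-firm marginals of $f_0$ vanish, and $\|f_0\|_2\le e^{CN}$ by Lemma \ref{lem:cond}(ii). Lemma \ref{lem:smooth} with $r=2$ and $\eta=1$ bounds the total variation over all steps by $Cke^{CN}/p$. This is at most $1/2$ for $k=\lfloor cpe^{-CN}\rfloor$, which is at least $1$ in the stated range. The average degrees differ by $2k/p$, so \eqref{eq:lecam} gives $R_b(\deg)\ge k/(2p)$.
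\end{proof}

\subsection{Multivariate Networks with Different Numbers of Edges}

We now construct markets that agree on pairs but have different numbers of multivariate edges. They are built from \emph{units} of three firms: a follower, a partner and a sender. All partner and sender returns are independent draws from $\nu$. Each follower responds to its own partner and to $k\in\{0,1,2\}$ senders from other units, and each sender is used at most once. We arrange that the partner's multivariate coefficient vanishes exactly when $k=1$.

\medskip\noindent\textbf{The Follower's Law.}
Let $u$ be the partner's current return, and let $v_1,\dots,v_k$ be the senders' current returns minus $\bar x$, so $|v_l|\le3/2$. Put $\psi(\lambda)=\lambda^{-1}\log\int e^{\lambda(x-\bar x)}d\nu(x)$, with $\psi(0)=0$. This function is continuous and strictly increasing. Since $\nu$ has variance at least $1/24$, we have $|\psi(\lambda)|\ge c|\lambda|$ on $[-1,1]$. For a large absolute constant $A$, the equation $\psi(\lambda)=u/A$ thus has a solution $\lambda=\lambda(u)$ with $|\lambda|\le C/A$.

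Fix a smooth function $\chi$ that equals $1$ on $[-4,4]$ and is supported in $[-5,5]$. Define
\[
g(\zeta)=\frac{e^{\lambda\zeta}-1}{\lambda},\quad h(\zeta)=\chi(\zeta)\big(g(\zeta)-\zeta\big),\quad
\zeta_y=\frac{y+1/2-\delta u}{A\delta},\quad s=\sum_{l=1}^k\Big(v_l-\frac uA\Big),
\]
with $g(\zeta)=\zeta$ if $\lambda=0$. Note that $|s|<4$. Given the past, the followers' next returns are independent of each other and of the other new returns. Each has density $1-2\tau$ on $[0,1]$, and distribution function
\begin{equation}\label{eq:F}
F(y)=2\tau\big[y+1+A\delta\,h(\zeta_y)-\delta\,(u+Ag(s))\,W(y)\big],\qquad -1\le y\le0 .
\end{equation}
Choose $A\ge3$ so large that $|h'|\le1/4$ and $1/2\le g'\le2$ on $[-5,5]$. Then choose $\delta_0$ small. This gives $F(-1)=0$, $F(0)=2\tau$ and $\tau\le F'\le3\tau$.

The law \eqref{eq:F} has two useful properties. First, for $|\zeta_y|\le4$ it reduces to $F(y)=\tau+2\tau A\delta[g(\zeta_y)-g(s)]$. Its $\tau$-quantile therefore solves $\zeta_y=s$ and equals
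\begin{equation}\label{eq:q}
-\tfrac12+(1-k)\,\delta u+A\delta\sum_{l=1}^kv_l .
\end{equation}
So (A2) holds, and the follower has $1$, $1$ or $3$ multivariate edges for $k=0,1,2$ respectively.

Second, $F$ depends on the senders only through $g(s)$, affinely, and $\E[e^{\lambda(v_l-u/A)}\mid u]=1$ by the choice of $\lambda$. Hence \emph{averaging over one sender gives exactly the law with that sender removed}. For $\lambda=0$ this follows from $\E v_l=0$.

\medskip\noindent\textbf{Checking the Assumptions.}
The series is $1$-dependent, and the coordinates of $\x_t$ are independent with variances at least $1/24$. Joining each follower to its partner and senders gives a graph of maximum degree at most $3$ as in (A5). A firm's own lag is independent of its next return and the other lagged returns, so it has coefficient zero. The only nonzero bivariate coefficients are those of a follower on its partner or senders. By the averaging property, the conditional quantile given the partner is $-1/2+\delta u$.

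Given a single sender $v$, the distribution function $F(y\mid v)$ is the average over $u$ of \eqref{eq:F} with $k=1$. On $[-3/4,-1/4]$ we have $-\partial_vF\in[\tau A\delta,4\tau A\delta]$ and $\partial_yF\in[\tau,3\tau]$. So its $\tau$-quantile $q(v)=-1/2+O(\delta)$ has slopes in $[A\delta/3,4A\delta]$.

Let $\alpha+\beta v$ be the population regression line. The variable $\tau-F(\alpha+\beta v\mid v)$ is orthogonal to $1$ and $v$, and has the sign of $q(v)-\alpha-\beta v$. Orthogonality to $1$ forces the line to meet $q$ at some $v_0$. If $\beta\notin[A\delta/3,4A\delta]$, then $q(v)-\alpha-\beta v$ is strictly monotone, which contradicts orthogonality to $v-v_0$. Hence $\beta\ge\delta$, and all population fitted values are $-1/2+O(\delta)$. All conditional densities are at least $\tau$ on $[-1,1]$. This verifies (A3) and (A4).

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Write $j\to i$ if the sender of unit $j$ feeds the follower of unit $i$. Consider two blocks of six units:
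\[
\text{type I: } 1\to2\to3\to4\to5\to6\to1;\qquad
\text{type II: } 1\to2\to3\to1,\ \ 4\to1,\ \ 5\to2,\ \ 6\to3 .
\]
By \eqref{eq:q}, type I has $6$ multivariate edges and type II has $12$.

Let $\pi$ be the law of the window of a \emph{free} unit, one with no arrows. Followers influence no other firm. By the averaging property, two units of a block have joint law $\pi^2$ if no arrow joins them, and one fixed law if an arrow does. Each block has six arrows on six distinct pairs. So the difference of the two block densities has vanishing two-unit marginal after symmetrization.

The density of a block with respect to $\pi^6$ is a product, over followers and times $2,\dots,n+1$, of ratios of the density in \eqref{eq:F} to its version with $k=0$. Each ratio is $1+O(\delta)\one\{y<0\}$. Under $\pi^6$, given the partners and senders, the ratios are independent with mean $1$ and second moment at most $1+C\tau\delta^2$. So both block densities have $L^2$ norm at most $e^{CN}$.

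Let $B=\lfloor c_1p\osc(T)\rfloor$ for a small constant $c_1$. Stability gives $\osc(T)\le2d$, so $c\sqrt p\le B\le p/72$. Form a market from $B$ blocks, $6B$ free units, and a market $P_H$ on the remaining $p-36B$ firms, all independent. Here $H$ is any graph of maximum degree at most $d$. This market belongs to $\mathcal P$. Switch the blocks from type I to type II one at a time, each time applying Lemma \ref{lem:smooth} to the block and the free units, with $r=3$ and $\eta=1$. The first and last markets satisfy
\[
\TV(\bar P,\bar P')\le CB\cdot B^{-3/2}e^{CN}\le\tfrac12 .
\]
Their multivariate networks have $12B+|H|$ and $18B+|H|$ edges.

Write $R=R_m(T)$. By \eqref{eq:lecam}, the values of $T$ on these two networks differ by at most $4R$. By Theorem \ref{thm:tv}, so do its values on any two graphs with equally many edges. Taking subgraphs of disjoint cliques, $|H|$ can be any integer from $0$ to $d(p-36B-d)/2$. So there is a sequence of at most $Cp/B$ edge counts $12B,18B,24B,\dots$, ending above $dp/2-CB$, such that $T$ differs by at most $12R$ between any two graphs with equal or consecutive counts.

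Every graph in $\GG$ is within $CB$ edge changes of a graph with one of these counts. To see this, delete edges, or replace all of them if there are fewer than $12B$. Stability now gives
\[
\osc(T)\le C\Big(\frac{Rp}{B}+\frac Bp\Big).
\]
For small $c_1$ the second term contributes at most $\osc(T)/2$. Hence $R\ge c\osc(T)^2$.
\end{proof}

\section{Implications for Network Summary Statistics}\label{sec:implications}

\noindent\textbf{Hubs, Clustering and Connectedness.}
Let $N\le c\log p$, and for simplicity let $p$ be a large multiple of $3d(d+1)$. One long cycle and $p/3$ triangles have equally many edges. So connectedness and the average clustering coefficient both have $\omega=1/2$, and in the worst case no method does asymptotically better than ignoring the data.

Similarly, cliques of size $d$ covering all firms have as many edges as cliques of size $d+1$ covering a fraction $(d-1)/d$ of them. Any rule that labels the firms of degree $d$ also estimates their share. Its worst-case expected misclassification rate is therefore at least $(1-p^{-1/5})(d-1)/(2d)$, which is close to a coin toss for large $d$. These bounds apply to every procedure, including Lasso penalized QGC with any tuning rule.

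\medskip\noindent\textbf{Common Factors.}
Suppose we observe $x_{i,t}+\gamma_i'f_t$, where the idiosyncratic returns $\x_t$ satisfy (A1)--(A5) and the loadings $\gamma_i$ are arbitrary. Let $f_t$ be an observed stationary factor of fixed dimension with coordinates in $[-1,1]$, independent of $\{\x_t\}$. Assume it obeys the mixing bound in (A1), and that the stacked vector $(f_t,f_{t+1})$ has variance matrix at least $I/K$. Add $(f_t,f_{t+1})$ from \emph{both} subwindows to every regression in \eqref{eq:D}. Then Theorem \ref{thm:main}(a) still holds, with constants depending also on the number of factors.

Indeed, the loadings now amount to a linear reparametrization that leaves the fitted cross coefficients unchanged, so we may set them to zero. Given the factors, the same function $\hat A$ appears in all four terms, so the cancellation is unaffected. The two subwindows of $f$ can be replaced by independent copies at total variation cost $Ke^{-m/K}$. They are then independent added regressors, and Lemma \ref{lem:qr} gives $\PP(D_{ij}\ne A_{ij})\le Ce^{-cN}$ as before.

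\medskip\noindent\textbf{Decaying Dependence.}
Exact independence is not needed in (A5). Suppose the firms carry an integer-valued metric whose balls of radius $r$ contain at most $V_r$ firms. Suppose $X_i$ is within total variation $b_r$ of being independent of any three windows at distance more than $r$ from $i$, and put $b_{-1}=1$. Then Theorem \ref{thm:main}(a) holds with $\Delta^2=\sum_{r\ge0}V_r^2\sqrt{b_{r-1}}$.

To see this, let $Z$ sum over the non-edges of $G^b$; the edges contribute at most $2d\epsilon$. Classify a term $\E[D_{ij}D_{kl}]$ by the largest distance $r$ from one of its four indices to the nearest other one. The indices can be joined by two pairs or by a star, using links of length at most $r$, so there are at most $7p^2V_r^2$ such terms. Each is at most $\min(\epsilon,2b_{r-1})\le\sqrt{2\epsilon b_{r-1}}$ in absolute value.

\medskip\noindent\textbf{Weak Links.}
Drop the signal condition in (A4). Lemma \ref{lem:qr} with $r=\delta/4$ shows that, except with probability $Ce^{-cN}$, $D_{ij}$ lies between the edge indicators of the population bivariate networks thresholded at $\delta$ and at $\delta/4$. The proof of part (a) then places $\hat D$ between their average degrees, up to an error of mean at most $C\Delta e^{-cN}$.

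\section{Conclusion}

We have determined which summaries of a sparse QGC network can be estimated before the network itself can. The average degree of the bivariate network can be estimated from a window that does not grow with the number of firms, once false positives are cancelled by shifting. Other stable summaries of that network can be estimated only to the extent that average degree determines them. Conditioning on all firms removes indirect links, but it also removes this advantage.

These are worst-case statements, and our constants are not sharp enough to assess a particular data set. Narrower models may allow more. For instance, the markets $P_G$ have returns that are dependent given the past, and the density in \eqref{eq:F} varies on the scale $\delta$. The classification under independent innovations, the treatment of hubs whose degree grows with $p$, and the extension of Method I to unobserved factors remain open.

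\end{document}
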